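# Kernel Ridge Regression with Importance-Sampled Residuals: Tight Query Complexity for Risk and Objective Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing the kernel matrix is a basic cost of kernel ridge regression (KRR). We study how many entries of an $n\times n$ kernel matrix of effective dimension $d$ must be read to match exact KRR within a factor $1+\varepsilon$, in statistical risk or in objective value. Both questions were left open by Fernández, Woodruff and Yasuda (2019). We propose an algorithm that corrects the Nyström method with an importance sample of the entries of its residual. It meets the risk guarantee with $\widetilde O(nd/\sqrt\varepsilon)$ queries and the objective guarantee with $\widetilde O(nd+\sqrt{nd^3/\varepsilon})$ queries, where the Nyström method uses $\widetilde O(nd/\varepsilon)$. We prove that both bounds, capped at $n^2$, are optimal up to one logarithmic factor among all adaptive randomized algorithms. We also show that $nd/\varepsilon$ is optimal when the fitted values must be written out, and we find the optimal exponents under polynomial eigenvalue decay.

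## 1 Introduction

Kernel ridge regression is a standard method for learning nonlinear functions. It accesses its $n$ inputs only through their kernel matrix $K$, and it returns a coefficient vector that defines a kernel expansion. Its statistical behavior is governed by the *effective dimension* $d$, which is often far smaller than $n$.

The exact solution nevertheless depends on all $n^2$ entries of $K$. The usual remedy is the Nyström method, which reads a subset of the columns. If the columns are sampled by ridge leverage scores, then $\widetilde O(nd/\varepsilon)$ entries suffice to keep the risk within a factor $1+\varepsilon$ of that of exact KRR (El Alaoui and Mahoney, 2015; Musco and Musco, 2017).

Less is known about how many entries are necessary. El Alaoui and Mahoney (2015) asked whether the effective dimension also gives a lower bound. Fernández et al. (2019) proved that $\Omega(nd/\varepsilon)$ queries are needed to approximate the *coefficient vector* in Euclidean norm. That criterion does not measure predictive performance, and they posed two open questions in their Section 1.4. What is the query complexity of a $1+\varepsilon$ guarantee for the *statistical risk*? What is it for the *objective value*?

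In this paper we answer both questions. In each case the answer is polynomially smaller than $nd/\varepsilon$.

### Main Contributions

- We propose NISR (Nyström with Importance-Sampled Residuals). A Nyström approximation with spectral error $h\lambda$ inflates the risk by a factor $1+O(h)$. With the same order of queries, NISR reduces this factor to $1+O(h^2)$ on every kernel matrix.
- Iterating the correction gives an objective value within a factor $1+O(h^2d/n)$ of the optimum. In particular, $\widetilde O(nd)$ queries suffice for every $\varepsilon\ge d/n$.
- We prove matching lower bounds for both guarantees. We also prove that the Nyström bound is optimal for algorithms that output the fitted values explicitly.
- The upper and lower bounds are extended to kernel matrices with polynomially decaying eigenvalues.

Table 1 compares these results with earlier ones.

| Guarantee | Nyström upper bound | Query complexity | Settled in |
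|---|---|---|---|
| Coefficient error at most $\varepsilon$ (relative) | $nd/\varepsilon$ | $nd/\varepsilon$ | Fernández et al. (2019) |
| Risk, explicit fitted values | $nd/\varepsilon$ | $nd/\varepsilon$ | this paper (lower bound) |
| Risk, coefficient vector | $nd/\varepsilon$ | $nd/\sqrt\varepsilon$ | this paper (both bounds) |
| Objective value | $nd/\varepsilon$ | $nd+\sqrt{nd^3/\varepsilon}$ | this paper (both bounds) |

*Table 1: Numbers of kernel queries. Logarithmic factors and the cap at $n^2$ are omitted. See Section 2 for the definitions.*

### Related Work

**Nyström Methods.** Bach (2013) bounded the fixed-design risk of uniform column sampling in terms of the largest leverage score. El Alaoui and Mahoney (2015) replaced this quantity by the effective dimension. Musco and Musco (2017) showed how to find such columns with few queries, and we use their procedure as a subroutine. Rudi et al. (2015, 2017) obtained optimal learning rates for Nyström estimators under random design. Those results concern rates up to constant factors.

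**Query Lower Bounds.** Cesa-Bianchi et al. (2015) proved lower bounds on the additive optimization error of kernel learning in terms of the regularization parameter. Fernández et al. (2019) brought in the effective dimension. Both papers hide a block structure in the kernel matrix, and so do we. We couple the blocks through shared directions, and we choose the labels so that exact KRR is the Bayes estimator.

**Dual Recovery.** Zhang et al. (2013) and Lacotte et al. (2019) improved the solution of a sketched problem by mapping its dual variables back to the full feature space. Our output uses this idea on the orthogonal complement of the Nyström subspace.

**Importance Sampling.** Achlioptas et al. (2001) sparsified kernel matrices by unbiased entrywise sampling. Evans and Nair (2020) used Nyström approximations as control variates in Gaussian process inference. One factor in our sampling probabilities is an equal mixture of uniform and leverage-type weights, a form that Murata and Suzuki (2021) used to select labels.

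## 2 Problem Settings and Assumptions

### 2.1 Kernel Ridge Regression with a Query Budget

Let $K\in\mathbb R^{n\times n}$ be positive semidefinite, $y\in\mathbb R^n$ and $\lambda>0$. KRR minimizes
$$F(\alpha)=\|y-K\alpha\|^2+\lambda\,\alpha^\top K\alpha .$$
A minimizer is $\alpha_*=(K+\lambda I)^{-1}y$, and we write $F_*=F(\alpha_*)$. The fitted values are $Hy$, where $H=K(K+\lambda I)^{-1}$. The effective dimension at level $\mu>0$ is $\mathcal N(\mu)=\mathrm{Tr}\,K(K+\mu I)^{-1}$.

An algorithm receives $y$, $\lambda$ and a random seed independent of $y$. It reads entries of $K$ adaptively, and each entry read counts as one query.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. We put $[n]=\{1,\dots,n\}$. Replacing $(K,\alpha)$ by $(K/\lambda,\lambda\alpha)$ changes neither the objective nor the fitted values, so **we take $\lambda=1$ from now on**.

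### 2.2 Theoretical Assumptions

**Assumption 1 (Effective dimension).** $\mathcal N(1)\le d$.

We assume no bound on the entries of $K$ or on the individual leverage scores.

**Assumption 2 (Fixed-design model).** $y=f+\zeta$, where $f\in\mathbb R^n$ is arbitrary, $\mathbb E\zeta=0$ and $\mathbb E\zeta\zeta^\top=\sigma^2I$.

Assumption 2 is used only in statements about the risk. The risk of an estimator $\hat f$ is $\mathbb E\|\hat f-f\|^2$, where the expectation covers the noise and the estimator's own randomness. The risk of exact KRR is
$$\mathcal R_*=\|(I-H)f\|^2+\sigma^2\|H\|_F^2 .$$

**Definition 2.1 (Query complexity).** An algorithm solves a task with budget $B$ if, for every $K$ satisfying Assumption 1, there is a set of seeds $\mathcal E_K$ of probability at least $9/10$ with two properties. First, for every $y$, the expected number of queries given $\mathcal E_K$ is at most $B$. Second, the guarantee of the task holds:

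- **Risk.** The output $\hat\alpha$ satisfies $\mathbb E[\|K\hat\alpha-f\|^2\mid\mathcal E_K]\le(1+\varepsilon)\mathcal R_*$ whenever Assumption 2 holds.
- **Fit.** The output $\hat f\in\mathbb R^n$ satisfies $\mathbb E[\|\hat f-f\|^2\mid\mathcal E_K]\le(1+\varepsilon)\mathcal R_*$ whenever Assumption 2 holds.
- **Objective.** The output $\hat\alpha$ satisfies $\mathbb E[F(\hat\alpha)\mid\mathcal E_K]\le(1+\varepsilon)F_*$ for every $y$.

The query complexity of a task is the infimum of such budgets.

The set $\mathcal E_K$ allows for a failure of column sampling. Algorithms with unconditional guarantees are a special case, so our lower bounds apply to them too.

## 3 Proposed Algorithm

For $S\subset[n]$, define
$$\Pi=I_{:,S}K_{S,S}^{+}K_{S,:},\qquad L=K\Pi,\qquad R=K-L,\qquad A=(I+L)^{-1}.$$
Here $L$ is the Nyström approximation and $R\succeq0$ is its residual. The matrices $\Pi$, $L$ and $A$ are determined by the columns in $S$. The following known result supplies $S$.

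**Lemma 3.1 (Musco and Musco, 2017, main theorem on Recursive RLS-Nyström).** Let $h>0$ and $s=2+\mathcal N(h)$. There is a randomized procedure that, given $h$ and query access to $K$, has the following behavior with probability at least $9/10$. It makes $O(ns\log s)$ queries and returns a set $S$ of size $O(s\log s)$ with $0\preceq R\preceq hI$.

The term $2$ in $s$ covers matrices of small effective dimension: apply their theorem to $K\oplus hI_4$ and discard the added indices.

**Main Ideas.** The Nyström method loses a term of first order in $h$ because it discards $R$. However, a coefficient vector can apply $R$ without reading it, since $K(I-\Pi)v=Rv$. Given an approximation $v$ of $\alpha_*$, we can therefore add the missing contribution $Rv$ to the predictions at no query cost.

The Nyström part must then be refitted to $y-Rv$, and this step does require information about $R$. We estimate $Rv$ without bias from a sample of entries. Because the estimate is unbiased, its error enters the risk only at second order. We spend most of the sample on rows and columns that contribute most to the effective dimension.

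**Concrete Algorithm.** Algorithm 1 takes an accuracy $h\in(0,1/3]$ and a number of iterations $T\ge1$. If $\bar u=0$ in Line 2, then $K=0$ and we return $0$.

> **Algorithm 1: NISR$(h,T)$**
>
> 1. Obtain $S$ from Lemma 3.1. Read the columns in $S$ and the diagonal of $K$.
> 2. Set $u_i=R_{ii}+(I-A)_{ii}$, $\ \bar u=\frac1n\sum_iu_i$, and
> $$p_{ij}=\min\Big\{1,\ \frac{R_{ii}+(1+u_i/\bar u)R_{jj}}{h}\Big\}.$$
> 3. Set $\alpha_0=Ay/(1+h)$.
> 4. For $t=1,\dots,T$:
>    - Independently for each ordered pair $(i,j)$, with probability $p_{ij}$ read $K_{ij}$ and set $(\hat R_t)_{ij}=R_{ij}/p_{ij}$. Otherwise set $(\hat R_t)_{ij}=0$.
>    - Set $\alpha_t=A(y-\hat R_t\alpha_{t-1})$.
> 5. Return $\hat\alpha=(I-\Pi)\alpha_{T-1}+\Pi\alpha_T$.

*Remark (Computation).* The queries do not depend on $y$, the output is linear in $y$, and $\sigma$ need not be known. Once a low-rank factor of $L$ is computed, an entry of $R$ costs one query and $O(|S|)$ arithmetic operations. The matrix $A$ is applied by the Woodbury formula. Like the exact solution, the output may have $n$ nonzero coefficients.

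## 4 Error Analysis

The proofs for this section are in Appendices A and B. We fix a set $S$ for which the conclusion of Lemma 3.1 holds, and all expectations are conditional on it.

We start with the risk and take $T=1$. The fitted values can then be written as $K\hat\alpha=(\bar H-\Xi)y$, where
$$\bar H=I-A+\frac{ARA}{1+h},\qquad \Xi=\frac{(I-A)(\hat R_1-R)A}{1+h}.$$
The matrix $\Xi$ has mean zero and is independent of $y$. This gives the decomposition
$$\mathbb E\|K\hat\alpha-f\|^2=\underbrace{\|(I-\bar H)f\|^2+\mathbb E\|\Xi f\|^2}_{\text{signal term}}+\underbrace{\sigma^2\big(\|\bar H\|_F^2+\mathbb E\|\Xi\|_F^2\big)}_{\text{noise term}}. \tag{1}$$
We compare the two terms with the bias and the variance of exact KRR.

**Proposition 4.1 (Bias bound).** For every $f$,
$$\|(I-\bar H)f\|^2+\mathbb E\|\Xi f\|^2\le(1+6h^2)\|(I-H)f\|^2 .$$

**Proposition 4.2 (Variance bound).** $\|\bar H\|_F^2+\mathbb E\|\Xi\|_F^2\le(1+h^2)\|H\|_F^2$.

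*Remark.* The factor $1/(1+h)$ in Line 3 ensures that $\bar H\preceq H$. Without it, the variance could exceed that of exact KRR at first order in $h$.

For the objective, further iterations remove the systematic error. What remains is a sampling error proportional to the *average* leverage score $\mathcal N(1)/n$.

**Proposition 4.3 (Objective bound).** For every $y$ and every $T\ge1$,
$$\mathbb EF(\hat\alpha)\le\Big(1+2h^{2T-1}+48h^2\frac{\mathcal N(1)}n\Big)F_* .$$

Choosing $h$ and $T$ yields the upper bounds.

**Theorem 4.4 (Query bounds for NISR).** On the event of Lemma 3.1, NISR$(h,T)$ makes $O(ns(\log s+T))$ queries in expectation, where $s=2+\mathcal N(h)$. Consequently, for $d\ge1$ and $0<\varepsilon\le1/2$:

1. Risk has query complexity $O(\min\{n^2,\ nd/\sqrt\varepsilon\}\log n)$.
2. Objective has query complexity $O(\min\{n^2,\ nd+\sqrt{nd^3/\varepsilon}\}\log n)$.

We draw two consequences.

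**A coarser approximation suffices.** The Nyström risk guarantee needs about $\mathcal N(\varepsilon)$ columns. NISR needs about $\mathcal N(\sqrt\varepsilon)$ columns and a comparable number of further entries per row.

**Moderate accuracy is free for the objective.** Up to logarithms, the cost does not grow as $\varepsilon$ decreases from a constant to $d/n$. It reaches $n^2$ only when $\varepsilon$ is of order $(d/n)^3$.

## 5 Matching Lower Bounds

The proofs for this section are in Appendix C. We first describe the hard distribution.

Fix integers $g,k\ge1$ and reals $0<\theta\le\nu$, and put $D=gk$ and $m=n-D$. Partition the *blocks* $j\in[D]$ into $g$ *groups* of $k$ blocks each, and let $a(j)$ be the group of block $j$. Let $e_1,\dots,e_D,v_1,\dots,v_g$ be orthonormal. The matrix $K$ is the Gram matrix of the following $n$ vectors.

- For each block $j$ there is one *anchor* $\sqrt\theta\,e_j+\sqrt\nu\,v_{a(j)}$.
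- There are $m$ *free points* $b\,s_i\,e_{J_i}$, where $b^2=\theta D/m$. The blocks $J_i\in[D]$ and the signs $s_i\in\{\pm1\}$ are independent and uniform.

Every realization satisfies
$$\mathcal N(1)\le\mathrm{Tr}\,K=D(2\theta+\nu)\le3gk\nu. \tag{2}$$
Given $K$, draw $f\sim N(0,K)$ and put $y=f+\zeta$, with $\zeta\sim N(0,I)$ independent of $f$. Call the resulting law $P$.

**Proposition 5.1 (Error on the hard distribution).** There are absolute constants $c_1>0$ and $\eta\in(0,1/300]$, with $1/\eta$ an integer, for which the following holds. Suppose that $g\ge1/\eta$, $gk\le\eta n$ and $k\nu\le\eta$. Consider an algorithm that never makes more than $ngk/200$ queries.

1. If it outputs $\hat\alpha$, then $\|K\hat\alpha-Hy\|^2\ge c_1g(k\nu)^2\theta^2$ with probability at least $3/4$ under $P$.
2. If it outputs $\hat f$, and $k=1$ and $\nu=\theta$, then $\|\hat f-Hy\|^2\ge c_1g\theta^2$ with probability at least $3/4$ under $P$.

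*Remark.* Coefficients on unexamined points can contribute to the directions $e_j$ without any queries. The direction $v_a$ is reached only through the anchors, so the algorithm must choose that coordinate explicitly. Its optimal value depends on all the free points of group $a$, and locating one free point costs order $D$ queries.

A second construction covers moderate accuracies for the objective.

**Proposition 5.2.** If $3\le d\le n$, then Objective has query complexity $\Omega(nd)$ for every $\varepsilon>0$, with an absolute implied constant.

Together with the upper bounds, these propositions give our main theorem.

**Theorem 5.3 (Query complexity of KRR).** There is an absolute constant $c>0$ such that the following holds for $3\le d\le cn$ and $0<\varepsilon\le c$. The query complexity of each task is $\Omega(Q)$ and $O(Q\log n)$, where
$$Q_{\rm Risk}=\min\Big\{n^2,\frac{nd}{\sqrt\varepsilon}\Big\},\qquad Q_{\rm Fit}=\min\Big\{n^2,\frac{nd}{\varepsilon}\Big\},\qquad Q_{\rm Objective}=\min\Big\{n^2,\ nd+\sqrt{\frac{nd^3}{\varepsilon}}\Big\}.$$
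The lower bounds for Risk and Fit hold even if the noise is known to be standard Gaussian.

*Remark (Sparse outputs).* If $\hat\alpha$ has at most $r$ nonzero entries, then $nr$ further queries reveal $K\hat\alpha$. An algorithm that solves Risk with budget $B$ and such outputs therefore has $B+nr=\Omega(Q_{\rm Fit})$. Hence no estimator supported only on fully read columns can attain the bound of NISR when $Q_{\rm Risk}\log n\ll Q_{\rm Fit}$.

## 6 Extension to Polynomial Eigenvalue Decay

Theorem 4.4 depends on the spectrum through $\mathcal N(h)$. We now show that this dependence remains sharp under the usual capacity condition. The proof is in Appendix D.

**Assumption 3 (Polynomial decay).** For a fixed $\beta>1$, the $j$-th largest eigenvalue of $K$ is at most $(d/j)^\beta$ for every $j$.

**Theorem 6.1 (Query complexity under polynomial decay).** Replace Assumption 1 by Assumption 3 in Definition 2.1. There is $c>0$ such that, for $1/c\le d\le cn$, the query complexities are $\Omega(Q)$ and $O(Q\log n)$, where
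$$Q_{\rm Risk}=\min\big\{n^2,\ nd\,\varepsilon^{-1/(2\beta)}\big\}\quad\text{for }0<\varepsilon\le c,$$
$$Q_{\rm Objective}=\min\Big\{n^2,\ nd\Big(\frac d{\varepsilon n}\Big)^{1/(2\beta)}\Big\}\quad\text{for }0<\varepsilon\le\frac{cd}n .$$
All constants depend only on $\beta$.

The Nyström risk bound under Assumption 3 is $\widetilde O(nd\,\varepsilon^{-1/\beta})$, so the exponent of $1/\varepsilon$ is again halved.

## Conclusion and Future Work

We determined the query complexity of kernel ridge regression under relative guarantees for the risk and for the objective value, up to one logarithmic factor. A Nyström approximation corrected by importance-sampled residual entries is optimal for both. The uncorrected method is optimal when the fitted values must be explicit.

Our risk results concern fixed design. The corresponding question for out-of-sample risk remains open, as does the removal of the logarithmic factor.

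## A Auxiliary Results

In Appendices A and B we assume $0\preceq R\preceq hI$ with $h\le1/3$. We write $G=(I+K)^{-1}=I-H$. The definitions give
$$K\Pi=\Pi^\top K=\Pi^\top K\Pi=L,\qquad LA=I-A,\qquad 0\prec A\preceq I. \tag{3}$$
We also use the fact that $0\preceq X\preceq Y$ implies $\|X\|_F\le\|Y\|_F$.

**Lemma A.1.**

1. $A=(I+AR)G$ and $\|AR\|\le h$.
2. $0\preceq I-A\preceq\bar H\preceq H$.
3. $\mathrm{Tr}\,R\le2h\mathcal N(h)\le2\mathcal N(1)$ and $\bar u\le3\mathcal N(1)/n$.
4. $(ARA)_{ii}\le2u_i$ for every $i$.

*Proof.* Part 1 follows from $G^{-1}=A^{-1}+R$ and $\|A\|\le1$.

For part 2, put $M=A^{1/2}RA^{1/2}$, so that $0\preceq M\preceq hI$. Then $G=A^{1/2}(I+M)^{-1}A^{1/2}$. Hence
$$H-(I-A)=A-G=A^{1/2}M(I+M)^{-1}A^{1/2}\succeq\frac{ARA}{1+h}\succeq0 .$$

For part 3, let $\kappa_j$ be the $j$-th largest eigenvalue of $K$. Since $R\preceq K$ and $R\preceq hI$, the $j$-th largest eigenvalue of $R$ is at most
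$$\min\{\kappa_j,h\}\le\frac{2h\kappa_j}{\kappa_j+h}\le\frac{2\kappa_j}{\kappa_j+1}.$$
Summing over $j$ gives the first claim. Part 2 gives $\mathrm{Tr}(I-A)\le\mathcal N(1)$, and the second claim follows.

For part 4, write the $i$-th column of $R^{1/2}A$ as that of $R^{1/2}$ minus that of $R^{1/2}(I-A)$. Its squared norm is at most $2R_{ii}+2h((I-A)^2)_{ii}\le2u_i$. ∎

**Lemma A.2 (Sampling variances).** Let $\hat R$ be one of the matrices in Line 4, and let $V_{ij}=\mathrm{Var}(\hat R_{ij})$. Then $\mathbb E\hat R=R$, and $\hat R$ uses at most $6n\mathcal N(h)$ queries in expectation. Moreover, for all $i$ and $j$,
$$\sum_{j'}V_{ij'}\le h^2,\qquad \sum_{i'}V_{i'j}\le h^2,\qquad \sum_{i'}u_{i'}V_{i'j}\le h^2\bar u. \tag{4}$$
For a fixed vector $v$, the vector $\xi=(\hat R-R)v$ satisfies
$$\mathbb E\|\xi\|^2\le h^2\|v\|^2,\qquad \mathbb E\,\xi^\top(I-A)\xi\le h^2\bar u\|v\|^2,\qquad \mathbb E\,\xi^\top ARA\,\xi\le2h^2\bar u\|v\|^2. \tag{5}$$

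*Proof.* If $R_{ii}=0$ or $R_{jj}=0$, then $R_{ij}=V_{ij}=0$. This includes every pair with $p_{ij}=0$, so $\hat R$ is unbiased. By Lemma A.1,
$$\sum_{i,j}p_{ij}\le\frac{3n\,\mathrm{Tr}\,R}h\le6n\mathcal N(h).$$

If $p_{ij}=1$, then $V_{ij}=0$. Otherwise $V_{ij}\le R_{ij}^2/p_{ij}$. Thus, whenever $R_{ii}R_{jj}>0$,
$$V_{ij}\le hR_{ij}^2\min\Big\{\frac1{R_{ii}},\ \frac1{R_{jj}},\ \frac{\bar u}{u_iR_{jj}}\Big\}.$$
Since $\sum_iR_{ij}^2=(R^2)_{jj}\le hR_{jj}$, and likewise for rows, (4) follows.

The coordinates of $\xi$ are independent and centered, with $\mathbb E\xi_i^2=\sum_jV_{ij}v_j^2$. Therefore $\mathbb E\,\xi^\top W\xi=\sum_{i,j}W_{ii}V_{ij}v_j^2$ for every fixed matrix $W$. Now (5) follows from (4), the bound $(I-A)_{ii}\le u_i$ and Lemma A.1(4). ∎

## B Proof of the Upper Bounds

By (3), $K\hat\alpha=R\alpha_{T-1}+L\alpha_T$. For $T=1$ this equals
$$R\alpha_0+(I-A)(y-\hat R_1\alpha_0)=(I-A)y+AR\alpha_0-(I-A)(\hat R_1-R)\alpha_0=(\bar H-\Xi)y,$$
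as claimed before (1).

**Proof of Proposition 4.1.** By Lemma A.1(1),
$$I-\bar H=\Big(I-\frac{AR}{1+h}\Big)(I+AR)G=\Big(I+\frac{hAR-(AR)^2}{1+h}\Big)G .$$
Hence $\|(I-\bar H)f\|\le(1+2h^2)\|Gf\|$. By (5) and $\|Af\|\le(1+h)\|Gf\|$,
$$\mathbb E\|\Xi f\|^2\le\frac{h^2\|Af\|^2}{(1+h)^2}\le h^2\|Gf\|^2 .$$
Finally, $(1+2h^2)^2+h^2\le1+6h^2$. ∎

**Proof of Proposition 4.2.** Lemma A.1(2) gives $\|I-A\|_F\le\|\bar H\|_F\le\|H\|_F$. By independence of the entries and the first bound in (4),
$$\mathbb E\|\Xi\|_F^2\le\mathbb E\|(I-A)(\hat R_1-R)\|_F^2=\sum_{i,j}((I-A)^2)_{ii}V_{ij}\le h^2\|I-A\|_F^2 .$$
Adding the two bounds proves the claim. ∎

**Proof of Proposition 4.3.** Put $\delta_t=\alpha_t-\alpha_*$ and $\xi_t=(\hat R_t-R)\alpha_{t-1}$. Since $\alpha_*=A(y-R\alpha_*)$,
$$\delta_t=-AR\delta_{t-1}-A\xi_t. \tag{6}$$
Given the earlier iterations, $\xi_t$ is centered and satisfies (5) with $v=\alpha_{t-1}$.

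*Step 1: the iterates are bounded.* Lemma A.1(1) gives $\delta_0=(AR-hI)\alpha_*/(1+h)$, so $\|\delta_0\|\le\|\alpha_*\|$. If $\mathbb E\|\delta_{t-1}\|^2\le\|\alpha_*\|^2$, then $\mathbb E\|\alpha_{t-1}\|^2\le4\|\alpha_*\|^2$. By (5) and (6),
$$\mathbb E\|\delta_t\|^2\le h^2\mathbb E\|\delta_{t-1}\|^2+h^2\mathbb E\|\alpha_{t-1}\|^2\le5h^2\|\alpha_*\|^2\le\|\alpha_*\|^2 .$$
By induction, $\mathbb E\|\alpha_t\|^2\le4\|\alpha_*\|^2$ for all $t$.

*Step 2: the error contracts in the seminorm of $R$.* Put $q_t=\mathbb E\,\delta_t^\top R\delta_t$. Multiply (6) by $R^{1/2}$, and use $\|R^{1/2}AR^{1/2}\|\le h$ and (5). This gives
$$q_t\le h^2q_{t-1}+8h^2\bar u\|\alpha_*\|^2 .$$
Since $q_0\le h\|\alpha_*\|^2$ and $h^2\le1/9$, we obtain
$$q_{T-1}\le(h^{2T-1}+9h^2\bar u)\|\alpha_*\|^2. \tag{7}$$

*Step 3: the objective gap.* For every $\alpha$,
$$F(\alpha)-F_*=\|K(\alpha-\alpha_*)\|^2+(\alpha-\alpha_*)^\top K(\alpha-\alpha_*). \tag{8}$$
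We have $\hat\alpha-\alpha_*=(I-\Pi)\delta_{T-1}+\Pi\delta_T$. Put $r=R\delta_{T-1}$, so that $\delta_T=-A(r+\xi_T)$. By (3),
$$\begin{aligned}F(\hat\alpha)-F_*&=\|r+L\delta_T\|^2+\delta_{T-1}^\top R\delta_{T-1}+\delta_T^\top L\delta_T\\&=\|Ar-(I-A)\xi_T\|^2+\delta_{T-1}^\top R\delta_{T-1}+(r+\xi_T)^\top A(I-A)(r+\xi_T)\\&=\delta_{T-1}^\top R\delta_{T-1}+r^\top Ar+\xi_T^\top(I-A)\xi_T .\end{aligned}$$
Here $r^\top Ar\le h\,\delta_{T-1}^\top R\delta_{T-1}$. By (5) and (7),
$$\mathbb EF(\hat\alpha)-F_*\le\tfrac43q_{T-1}+4h^2\bar u\|\alpha_*\|^2\le(2h^{2T-1}+16h^2\bar u)\|\alpha_*\|^2 .$$
To finish, use $\bar u\le3\mathcal N(1)/n$ and $\|\alpha_*\|^2=y^\top G^2y\le y^\top Gy=F_*$. ∎

**Proof of Theorem 4.4.** Let $\mathcal E_K$ be the event of Lemma 3.1. It depends on neither $y$ nor the randomness of Line 4. The query count follows from Lemmas 3.1 and A.2. Note that $\mathcal N(h)\le\min\{n,d/h\}$.

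For Risk, take $T=1$ and $h=\sqrt{\varepsilon/6}$. Then apply (1) and Propositions 4.1 and 4.2.

For Objective, take $h=\min\{1/3,\sqrt{\varepsilon n/(96d)}\}$ and $T=\lceil\log_3(4/\varepsilon)\rceil$. Proposition 4.3 gives the guarantee, and $nd/h=O(nd+\sqrt{nd^3/\varepsilon})$. If $\sqrt{nd^3/\varepsilon}\le n^2$, then $\varepsilon\ge n^{-3}$, so $T=O(\log n)$.

Whenever the stated minimum equals $n^2$, read the whole matrix and solve exactly. ∎

For completeness we recall the known bound for Fit (El Alaoui and Mahoney, 2015; Musco and Musco, 2017). The Nyström fitted values are $(I-A)y$. By Lemma A.1 their risk is
$$\|Af\|^2+\sigma^2\|I-A\|_F^2\le(1+h)^2\mathcal R_* .$$
Taking $h=\varepsilon/3$ gives the upper bound $O(Q_{\rm Fit}\log n)$.

## C Proof of the Lower Bounds

### C.1 A Revealing Oracle

Both of our constructions have $m$ free points with independent uniform blocks $J_i\in[D]$ and signs $s_i$. These determine the features of the free points. The other points are anchors with fixed features, and each anchor has either a fixed block or no block. The diagonal of $K$ is deterministic. An off-diagonal entry involving a free point is zero unless the two points have the same block.

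We answer queries with a more informative oracle. Initially every free point is *hidden*. On an off-diagonal query, the oracle does the following.

1. It reports whether the two points have the same block. If they do, which we call a *match*, it *reveals* their blocks and signs.
2. It reveals every hidden point that has now appeared in at least $D/4$ off-diagonal queries.

These answers determine the queried entry, so any algorithm can be run from the oracle's transcript.

**Lemma C.1.** Fix $y$ and a deterministic algorithm that makes at most $B$ queries.

1. At most $2X+8B/D$ free points are revealed, where $X$ is stochastically dominated by a binomial variable of mean at most $2B/D$.
2. Given the final transcript and all the blocks, the signs of the hidden points are independent and uniform.

*Proof.* The event that a given transcript occurs depends only on the blocks and on the signs that the transcript reveals. This proves part 2.

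Let $i$ be hidden at some time, and condition on the transcript so far and on all other blocks. The transcript says only that $J_i$ differs from the blocks of its earlier query partners. There are fewer than $D/4$ of them, so $J_i$ is uniform on at least $3D/4$ values. Hence a query involving a hidden point is a match with conditional probability at most $\min\{1,2/D\}$.

The number $X$ of such matches is therefore dominated as stated, and each of them reveals at most two points. The second rule reveals at most $2B/(D/4)$ points. ∎

We also need an anti-concentration bound. Let $W$ be a linear combination of independent uniform signs, with variance $v$. Since $\mathbb EW^4\le3v^2$, the Paley–Zygmund inequality gives $\Pr(W^2\ge v/4)\ge3/16$. By the symmetry of $W$,
$$\Pr\big((t+W)^2\ge v/4\big)\ge3/32\qquad\text{for every }t\in\mathbb R. \tag{9}$$

### C.2 Proof of Proposition 5.1

By conditioning on the seed, we may assume that the algorithm is deterministic. Under $P$, the labels carry some information about the blocks. We therefore work first under the law $P_0$ in which the features are unchanged and $y\sim N(0,I)$ is independent of them. The constants $c_2,c_3>0$ below are absolute and do not depend on $\eta$.

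**Step 1: many points stay hidden.** Let $m_j$ be the number of free points in block $j$. Call the block *overfull* if $m_j>2m/D$. With $P_0$-probability at least $1-3e^{-c_2m}$, the following three statements hold.

(a) At most $m/4$ free points are revealed. Indeed, the number of queries is at most $nD/200\le mD/100$. By Lemma C.1 and a Chernoff bound, $X\le0.06m$ except with probability $e^{-c_2m}$. In that case at most $0.12m+0.08m$ points are revealed.

(b) At least $m/2$ free points have $|y_i|\ge1/2$. This follows from Hoeffding's inequality, because $P_0(|y_i|\ge1/2)>0.6$.

(c) The overfull blocks contain at most $m/8$ free points in total. Otherwise some set $\mathcal J\subset[D]$ contains more than $\max\{m/8,\,2m|\mathcal J|/D\}$ free points. Its count then exceeds its mean by more than $m/16$. By Hoeffding's inequality and a union bound, this has probability at most $2^De^{-m/128}\le e^{-m/256}$, since $D\le n/300$.

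Call a free point *useful* if it is hidden at the end, $|y_i|\ge1/2$, and its block is not overfull. Under (a)–(c) there are at least $m/8$ useful points. Each group contains at most $2m/g$ of them.

Call a group *good* if it contains at least $m/(16g)$ useful points. The other groups contain at most $m/16$ useful points in total, so at least $g/32$ groups are good.

Now condition on $y$, the transcript and all the blocks, and suppose that (a)–(c) hold. The output and the set of good groups are then fixed. By Lemma C.1(2), the hidden signs are still independent and uniform. Below, "const" denotes a quantity fixed by this conditioning.

**Step 2: the exact solution.** Let $\Phi$ be the matrix whose rows are the features. Then $Hy=\Phi w_*$, where $w_*$ minimizes $\|y-\Phi w\|^2+\|w\|^2$. Write $w_*=\sum_jx_je_j+\sum_az_av_a$. Let $y'_j$ be the label of anchor $j$, and put
$$\mu_j=b^2m_j,\qquad Y_j=b\sum_{i:J_i=j}s_iy_i,\qquad \gamma_j=\frac1{1+\theta+\mu_j}.$$
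If block $j$ is not overfull, then $\mu_j\le2\theta$ and $\gamma_j\ge1/2$. The normal equations are
$$x_j=\gamma_j\big(Y_j+\sqrt\theta\,y_j'-\sqrt{\theta\nu}\,z_{a(j)}\big),\qquad (1+k\nu)z_a+\sqrt{\theta\nu}\sum_{j:a(j)=a}x_j=\sqrt\nu\sum_{j:a(j)=a}y_j'. \tag{10}$$
Eliminating the $x_j$ gives
$$z_a=\mathrm{const}-\frac{\sqrt{\theta\nu}}{Z_a}\sum_{j:a(j)=a}\gamma_jY_j,\qquad Z_a=1+k\nu-\theta\nu\sum_{j:a(j)=a}\gamma_j\in[1,2]. \tag{11}$$
Thus $z_a$ is an affine function of the hidden signs of group $a$ alone. For a good group, we keep only the useful points and use $b^2m/g=k\theta$:
$$\mathrm{Var}(z_a)\ge\frac{\theta\nu}4\cdot\frac14\cdot\frac{b^2}4\cdot\frac m{16g}=\frac{k\nu\theta^2}{1024}. \tag{12}$$

**Step 3: the error under $P_0$.** For part 1, write $\Phi^\top\hat\alpha=\sum_j\hat x_je_j+\sum_a\hat z_av_a$. Only the anchors contribute to $\hat z_a$, so $\hat z_a$ is fixed by our conditioning. Minimizing over each $\hat x_j$ gives
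$$\begin{aligned}\|K\hat\alpha-Hy\|^2&=\sum_j\Big[\mu_j(\hat x_j-x_j)^2+\big(\sqrt\theta(\hat x_j-x_j)+\sqrt\nu(\hat z_{a(j)}-z_{a(j)})\big)^2\Big]\\&\ge\sum_j\frac{\nu\mu_j}{\theta+\mu_j}(\hat z_{a(j)}-z_{a(j)})^2 .\end{aligned}$$
In a good group, the blocks that are not overfull have total weight
$$\sum_j\frac{\nu\mu_j}{\theta+\mu_j}\ge\frac\nu{3\theta}\cdot\frac{b^2m}{16g}=\frac{k\nu}{48}.$$
By (9) and (12), each good group contributes at least $(k\nu)^2\theta^2/(48\cdot4096)$ to the lower bound with probability at least $3/32$. These events are independent across groups.

For part 2, we have $k=1$ and $\nu=\theta$. The exact fitted value at the anchor $j$ of group $a$ is $\sqrt\theta(x_j+z_a)$. By (10) and (11), it equals
$$\mathrm{const}+\sqrt\theta\,\gamma_j\Big(1-\frac{\theta(1-\theta\gamma_j)}{Z_a}\Big)Y_j .$$
In a good group, the coefficient of $Y_j$ is at least $\sqrt\theta/3$, and $\mathrm{Var}(Y_j)\ge\theta/64$. The corresponding entry of $\hat f$ is fixed. By (9), each good group contributes at least $\theta^2/(4\cdot576)$ to $\|\hat f-Hy\|^2$ with probability at least $3/32$, again independently.

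In either part, a Chernoff bound shows that at least $\frac3{64}\cdot\frac g{32}$ groups contribute these amounts, except with probability exponentially small in $g$. Let $\mathcal B$ be the event that the error is below the bound in the proposition. For a small absolute $c_1$, and since $m\ge g$, we have proved that
$$P_0(\mathcal B)\le4e^{-c_3g}.$$

**Step 4: change of measure.** Under $P$, the law of $y$ given the features is $N(0,I+K)$. For the joint laws of the features and $y$,
$$\mathrm{KL}(P\,\|\,P_0)=\tfrac12\mathbb E\big[\mathrm{Tr}\,K-\log\det(I+K)\big]\le\tfrac14\mathbb E\|K\|_F^2 .$$
We have $\|K\|_F=\|\Phi^\top\Phi\|_F$, and $\Phi^\top\Phi$ is the sum of a free part and an anchor part. The free part has expected squared Frobenius norm
$$\sum_j\mathbb E\mu_j^2\le b^4D\Big(\frac{m^2}{D^2}+\frac mD\Big)\le2\theta^2D\le2g\eta^2 .$$
The Gram matrix of the anchors has $gk^2$ nonzero entries, each at most $2\nu$. So the anchor part has squared Frobenius norm at most $4g\eta^2$. Hence $\mathbb E\|K\|_F^2\le12g\eta^2$ and $\mathrm{KL}(P\|P_0)\le3g\eta^2$.

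The data processing inequality gives $P(\mathcal B)\log(1/P_0(\mathcal B))\le\mathrm{KL}(P\|P_0)+\log2$. Since $g\ge1/\eta$, a sufficiently small absolute $\eta$ ensures that
$$P(\mathcal B)\le\frac{3g\eta^2+\log2}{c_3g-\log4}\le\frac14 .\qquad∎$$

### C.3 Proof of Proposition 5.2

Put $D=\lfloor(d-1)/2\rfloor\ge1$ and $m=n-D$. Let $e_1,\dots,e_D,v_0,\dots,v_D$ be orthonormal, and let $\Lambda=40000(1+\varepsilon)d$. We define two random Gram matrices with the same labels.

- $K_0$ has $D$ anchors $\sqrt\Lambda\,v_j$, $j\in[D]$, with label $1$ and no block. It has $m$ free points $\sqrt\Lambda\,s_ie_{J_i}$ with label $0$.
- $K_1$ is obtained by choosing a free point $i_*$ and an anchor $j_*$ uniformly and independently, and replacing the feature of $i_*$ by $\sqrt\Lambda(v_{j_*}+\sqrt3\,v_0)/2$.

Both matrices have rank at most $2D+1\le d$, so both satisfy Assumption 1. The vector $\Lambda^{-1/2}(\sum_{j\ge1}v_j-v_0/\sqrt3)$ interpolates the labels in both cases, so $F_*\le d/\Lambda$.

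Suppose that an algorithm solves Objective with budget $B\le mD/520$. Stop it, with output $0$, if it attempts more than $20B$ queries. Apply Markov's inequality to the number of queries and to $F(\hat\alpha)$. On each of our instances, the stopped algorithm achieves $F(\hat\alpha)<1/400$ with probability at least $1-0.1-0.05-0.01=0.84$.

Run the stopped algorithm on $K_0$ and $K_1$ with the same seed. The two runs agree unless the run on $K_0$ queries the pair $\{i_*,j_*\}$ or finds a match involving $i_*$. The run on $K_0$ is independent of $(i_*,j_*)$. By Lemma C.1, it reveals at most $12\cdot20B/D$ free points in expectation. So the runs differ with probability at most $13\cdot20B/(mD)\le1/2$.

With probability at least $1-2(0.16)-1/2>0$, a single vector $\hat\alpha$ therefore fits every label of both instances within $1/20$. Put $x=\Lambda\hat\alpha_{j_*}$ and $x'=\Lambda\hat\alpha_{i_*}$. Then
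$$|x-1|<\tfrac1{20},\qquad |x+x'/2-1|<\tfrac1{20},\qquad |x/2+x'|<\tfrac1{20}.$$
The first two inequalities give $x>19/20$ and $|x'|<1/5$, which contradicts the third. Hence $B>mD/520=\Omega(nd)$. ∎

### C.4 Proof of Theorem 5.3

The upper bounds were proved in Appendix B.

For the lower bounds, take parameters that satisfy the conditions of Proposition 5.1 and $3gk\nu\le d$. By (2), Assumption 1 holds for every realization. Let $\tau$ be the error bound in the relevant part of that proposition. For Risk and Objective, write $\hat f=K\hat\alpha$.

Suppose that an algorithm solves the task with budget $B\le ngk/800$. By Markov's inequality, the probability that $\mathcal E_K$ occurs and more than $ngk/200$ queries are made is at most $1/4$. Apply Proposition 5.1 to the algorithm stopped at that number of queries. With probability at least $\frac34-\frac14-\frac1{10}=\frac25$, the event $\mathcal E_K$ occurs and the original algorithm has error at least $\tau$. Thus
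$$\mathbb E\big[\mathbf 1_{\mathcal E_K}\|\hat f-Hy\|^2\big]\ge2\tau/5. \tag{13}$$

We next bound the same expectation from above. Under $P$ and given $K$, the posterior mean of $f$ is $Hy$ and the posterior covariance is $H$. The seed is independent of $(f,y)$, so
$$\mathbb E\big[\|\hat f-f\|^2\mid K,\mathcal E_K\big]=\mathrm{Tr}\,H+\mathbb E\big[\|\hat f-Hy\|^2\mid K,\mathcal E_K\big],\qquad \mathbb E[\mathcal R_*\mid K]=\mathrm{Tr}\,H\le d .$$
Averaging the Risk or Fit guarantee over $f$ shows that the left side of (13) is at most $\varepsilon d$.

For Objective, (8) gives $\|\hat f-Hy\|^2\le F(\hat\alpha)-F_*$. Also, $\mathbb E[F_*\mid K]=\mathbb E[y^\top(I+K)^{-1}y\mid K]=n$. So the left side of (13) is at most $\varepsilon n$. We conclude that
$$B>\frac{ngk}{800}\quad\text{whenever}\quad\tau>\begin{cases}\frac52\varepsilon d&\text{for Risk and Fit},\\[2pt] \frac52\varepsilon n&\text{for Objective}.\end{cases} \tag{14}$$

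It remains to choose the parameters. Let $c_4>0$ be a sufficiently small absolute constant, and then take $c$ small in terms of $c_4$ and $\eta$.

*Risk.* Take $g=\lfloor d/(3\eta)\rfloor\ge1/\eta$ and $\theta=\nu=\eta/k$. Then $g=\Theta(d)$ and $\tau=c_1\eta^4g/k^2$. Choose
$$k=\big\lfloor\min\{c_4/\sqrt\varepsilon,\ \eta n/g\}\big\rfloor .$$
We have $k\ge1$ because $\varepsilon\le c$ and $d\le cn$. Now (14) gives $B=\Omega(Q_{\rm Risk})$.

*Objective.* Keep the same $g$ and $\theta=\nu=\eta/k$, and choose
$$k=\big\lfloor\min\{c_4\sqrt{d/(\varepsilon n)},\ \eta n/g\}\big\rfloor .$$
If $k\ge1$, then (14) gives $B=\Omega(\min\{n^2,\sqrt{nd^3/\varepsilon}\})$. If $k=0$, then $\sqrt{nd^3/\varepsilon}=O(nd)$. In both cases, combining with Proposition 5.2 gives $B=\Omega(Q_{\rm Objective})$.

*Fit.* Take $k=1$, $g=\lfloor\min\{c_4d/\varepsilon,\ \eta n\}\rfloor$ and $\theta=\nu=d/(3g)$. Then $g\ge d/(3\eta)\ge1/\eta$, so the conditions of Proposition 5.1 hold. Here $\tau=c_1d^2/(9g)$, and (14) gives $B=\Omega(Q_{\rm Fit})$. ∎

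## D Extension to Polynomial Eigenvalue Decay

**Proof of Theorem 6.1.** *Upper bounds.* Under Assumption 3,
$$\mathcal N(h)\le\int_0^\infty\min\{1,(d/x)^\beta/h\}\,dx=\frac\beta{\beta-1}\,d\,h^{-1/\beta}.$$
For Risk, run NISR with $T=1$ and $h=\sqrt{\varepsilon/6}$. For Objective, take $T=\lceil\log_3(4/\varepsilon)\rceil$ and let $h$ be a sufficiently small multiple of $\sqrt{\varepsilon n/d}$. Propositions 4.1–4.3 give the guarantees, and the first statement of Theorem 4.4 gives the query counts. If $Q_{\rm Objective}<n^2$, then $\varepsilon\ge n^{-2\beta-1}$, so $T=O(\log n)$. If a minimum equals $n^2$, read the whole matrix.

*Lower bounds.* Use the distribution of Section 5 with
$$g=\lfloor d/2\rfloor,\qquad \nu=\eta/k,\qquad \theta=\eta k^{-\beta},\qquad 1\le k\le\eta n/g .$$
For small $c$, the conditions of Proposition 5.1 hold, and (2) gives $\mathcal N(1)\le d$.

We check Assumption 3 for every realization. We have
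$$\Phi^\top\Phi\preceq\sum_j(\mu_j+2\theta)e_je_j^\top+2\eta\sum_av_av_a^\top,\qquad\sum_j(\mu_j+2\theta)=3\theta D .$$
So for $t>0$, the number of eigenvalues of $K$ that are at least $t$ is at most
$$D\min\{1,3\theta/t\}+g\,\mathbf 1\{t\le2\eta\}\le gk(3\theta/t)^{1/\beta}+g\,t^{-1/\beta}\le d\,t^{-1/\beta}.$$
If the $j$-th largest eigenvalue is $t>0$, this gives $j\le d\,t^{-1/\beta}$, that is, $t\le(d/j)^\beta$.

The argument for (14) therefore applies, with $\tau=c_1\eta^4g\,k^{-2\beta}$. Let $c_5>0$ be sufficiently small, and choose
$$k=\big\lfloor\min\{c_5\varepsilon^{-1/(2\beta)},\ \eta n/g\}\big\rfloor\ \text{ for Risk},\qquad k=\big\lfloor\min\{c_5(d/(\varepsilon n))^{1/(2\beta)},\ \eta n/g\}\big\rfloor\ \text{ for Objective}.$$
In the stated ranges of $\varepsilon$ and $d$, both choices are at least $1$ once $c$ is small enough. Then (14) gives the two lower bounds. ∎
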